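# Counting and Sampling Sets by Intersection Sizes Using Yates Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lehtinen and Koivisto showed that, for a weight function on the subsets of an $n$-element set, two zeta transforms support counting and sampling over any set interval in time $O(2^{n/3})$. An interval splits the ground set into three parts. We show that $1/3$ is the case $q=3$ of the exponent
$$\kappa_q=\frac1q\sum_{i=0}^{q-1}H\Big(\frac{i}{q-1}\Big),$$
where $H$ is the binary entropy. From $O(n^22^n)$ precomputed sums and any partition into a fixed number $q$ of parts, we compute the exact total weight of the sets with prescribed intersection sizes in $2^{\kappa_qn}n^{O(1)}$ operations. The direct extension of the interval method has exponent $1-2/q$, which tends to $1$, whereas $\kappa_q<1/(2\ln2)<0.7214$ for all $q$. Consequently, $2^nn^{O(1)}$ bits of storage suffice to evaluate a multilinear polynomial in time $O(2^{0.7214n})$, provided its coefficients and the query coordinates are integers of polynomial length.

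We also prove lower bounds for algorithms that access the weights only through Yates transforms using the same matrix for every element. Even with all such transforms available, the exponent $1/3$ for intervals cannot be improved. For every fixed $q$, the exponent $\kappa_q$ is optimal among the algorithms whose lookups treat the elements of each part alike.

## 1 INTRODUCTION

We study the following problem. Every subset $S$ of an $n$-element ground set $V$ has a weight $f(S)$. We may preprocess the weights, but may store little more than $2^n$ numbers. A query gives a partition $V_1,\dots,V_q$ of $V$ and a vector $k=(k_1,\dots,k_q)$. A *counting* query asks for
$$W_k=\sum_{S:\ |S\cap V_s|=k_s\text{ for all }s}f(S).\tag{1}$$
A *sampling* query, for nonnegative weights, asks for one of these sets, drawn with probability $f(S)/W_k$.

Small values of $q$ arise when summing over parent sets in Bayesian network learning. Sums over the subsets of a query set (Niinimäki and Koivisto, 2013) involve two parts. Sums over an interval $[A,B]=\{S:A\subseteq S\subseteq B\}$ (Nikzad et al., 2025) involve three, namely $V\setminus B$, $B\setminus A$, and $A$. More parts are needed if a query also reweights the elements, as happens when the prior odds of individual arcs change.

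Lehtinen and Koivisto (2026) meet intervals when sampling within one block of their block cover. They express an interval sum in three ways, using $f$ and its lower and upper zeta transforms. Each expression enumerates the subsets of one part, so the shortest has at most $2^{n/3}$ terms. They obtain a sampler with running time $O(2^{n/3})$. The three-way formula is also known from the task *Snake Escaping* of the 2018 Japanese Olympiad in Informatics, and essentially the same exponent appears for dynamic partial match (Ye, 2026).

How far does this approach go? One may hope that further transforms, such as the Walsh–Hadamard transform or ranked zeta transforms, would lower the exponent. One may also expect the approach to fade as $q$ grows, since its direct extension skips only the two largest parts and costs $2^{(1-2/q)n}$.

We show that neither happens. Additional transforms of this kind do not improve on $1/3$. On the other hand, one table of $O(n^22^n)$ sums achieves the exponent
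$$\kappa_q:=\frac1q\sum_{i=0}^{q-1}H\Big(\frac i{q-1}\Big)\ <\ \kappa_\infty:=\int_0^1H(u)\,du=\frac1{2\ln2}$$
for every fixed $q\ge2$. Here $H(u)=-u\log u-(1-u)\log(1-u)$, logarithms are binary, and the inequality follows from the concavity of $H$. See Table 1.

Table 1: Exponents of the query time with storage $2^nn^{O(1)}$.

| Number of parts | 2 | 3 | 4 | 5 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Direct extension, $1-2/q$ | 0 | 1/3 | 0.500 | 0.600 | 0.667 | 0.800 | 1 |
| This work, $\kappa_q$ | 0 | 1/3 | 0.459 | 0.525 | 0.564 | 0.635 | 0.721 |

The idea is to group the table entries into orbits under the permutations that preserve the parts. The sum over an orbit gives linear equations in the unknowns $W_k$, of which there are only polynomially many. Small orbits are cheap to sum, and we prove that the orbits of size at most $2^{\kappa_qn}$ already determine all the unknowns. This is an extremal statement about polynomials, and powers of the Vandermonde determinant show that it is sharp.

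Because $\kappa_q$ stays away from $1$, we can even give every element its own factor, that is, evaluate a multilinear polynomial at an arbitrary integer point. The evaluation data structures of Kedlaya and Umans (2011) and Björklund et al. (2019) do not have near-linear size for multilinear polynomials over large fields. We know of no published method for this task that combines storage $2^nn^{O(1)}$ with an exponent below $1$.

Section 3 gives the algorithms, Section 4 proves the extremal statement, and Section 5 gives the lower bounds.

## 2 PRELIMINARIES

We first fix notation for partitions and then describe the table we store. Unless stated otherwise, weights are rational and we count exact arithmetic operations on a random access machine.

### 2.1 PROFILES AND ORBITS

Fix a partition $V_1,\dots,V_q$ with $q\ge2$, and let $n_s:=|V_s|$. Empty parts are allowed. The *profile* of a set $S$ is the vector $(|S\cap V_s|)_s$. The number of profiles is
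$$D:=\prod_s(n_s+1)\le(n+1)^q.$$
The *orbit* $\mathcal O_k$ consists of the sets with profile $k$. Define
$$\operatorname{ent}(k):=\sum_sn_sH(k_s/n_s),$$
where empty parts contribute zero. The standard estimates of binomial coefficients give
$$2^{\operatorname{ent}(k)}/D\le|\mathcal O_k|\le2^{\operatorname{ent}(k)}.\tag2$$

The *generating polynomial* of $f$ is $P(x):=\sum_Sf(S)\prod_{i\in S}x_i$. Substituting $x_i=z_s$ for all $i\in V_s$ gives the *profile polynomial*
$$R(z)=\sum_kW_k\,z_1^{k_1}\cdots z_q^{k_q}.$$

### 2.2 YATES TRANSFORMS

For a complex $2\times2$ matrix $g$ indexed by $\{0,1\}$, the *Yates transform* of $f$ is the function
$$T\mapsto\sum_Sf(S)\prod_{i\in V}g\big(\mathbf 1_{i\in T},\mathbf 1_{i\in S}\big).$$
In this paper, the term always means that the same matrix is used for every element. Examples are $f$ itself, both zeta transforms, their inverses, and the Walsh–Hadamard transform.

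For each $T\subseteq V$ we store the polynomial
$$F_T(\alpha,\beta):=\sum_Sf(S)\,\alpha^{|S\setminus T|}\beta^{|S\cap T|}.$$
We call this the *intersection table*. It is the intersection transform of Björklund et al. (2008), refined by set size. The entry $F_T$ determines the value at $T$ of every Yates transform, because the product above depends only on $|T|$, $|S\setminus T|$, and $|S\cap T|$. It also determines the ranked versions, in which $|S|$ is fixed (Björklund et al., 2007).

The table holds $O(n^22^n)$ numbers, and the algorithm of Yates (1937) builds it with $O(n^32^n)$ additions. Start from $F_T:=f(T)$. For each element $i$ in turn, and each $T\not\ni i$, replace the pair $(F_T,F_{T\cup\{i\}})$ by $(F_T+\alpha F_{T\cup\{i\}},\ F_T+\beta F_{T\cup\{i\}})$.

## 3 THE ORBITS ALGORITHM

We relate orbit sums to the profile polynomial in Section 3.1. Sections 3.2 and 3.3 treat counting and sampling, and Section 3.4 treats arbitrary element factors.

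### 3.1 ORBIT SUMS

The *orbit sum* of a profile $k$ is $C_k:=\sum_{T\in\mathcal O_k}F_T$.

**Lemma 1.** *We have*
$$(\beta-\alpha)^nR(z)=\sum_kC_k(\alpha,\beta)\prod_s(z_s-\alpha)^{k_s}(\beta-z_s)^{n_s-k_s}.\tag3$$

*Proof.* The entry $F_T$ is the value of $P$ at the point that equals $\beta$ on $T$ and $\alpha$ elsewhere. Linear interpolation in each variable gives
$$(\beta-\alpha)^nP(x)=\sum_TF_T\prod_{i\in T}(x_i-\alpha)\prod_{i\notin T}(\beta-x_i).$$
Substitute $x_i=z_s$ for $i\in V_s$ and group the sets $T$ by profile. □

The products in (3) are the Bernstein basis, over the field $\mathbb C(\alpha,\beta)$, of the polynomials of degree at most $n_s$ in each $z_s$. Thus (3) defines the coefficients $C_k$ for any such polynomial $R$, and they depend linearly on $R$. Call $k$ *active* for $R$ if $C_k$ is not identically zero.

Setting $z_1=\alpha$ and $z_2=\beta$ in (3) leaves only the orbits with $k_1=0$ and $k_2=n_2$. If these are the two largest parts, we recover $R$ from at most $2^{(1-2/q)n}$ entries. This is the direct extension in Table 1. The next theorem, proved in Section 4, lets us do better.

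**Theorem 2.** *Let $q\ge2$ and $n=n_1+\dots+n_q\ge1$. Every nonzero $R\in\mathbb C[z_1,\dots,z_q]$ of degree at most $n_s$ in each $z_s$ has an active profile $k$ with $\operatorname{ent}(k)\le\kappa_qn$.*

### 3.2 COUNTING

Classifying the sets $T\in\mathcal O_k$ by their intersections with a set of profile $h$ gives
$$C_k=\sum_hW_h\prod_s\sum_j\binom{h_s}{j}\binom{n_s-h_s}{k_s-j}\alpha^{h_s-j}\beta^j.\tag4$$
Comparing coefficients in $\alpha$ and $\beta$ turns (4) into $O(n^2)$ linear equations in the $D$ unknowns $W_h$. The coefficients of the unknowns are integers between $0$ and $2^n$ and do not depend on $f$.

**Algorithm ORBITS**

**O0** As preprocessing, build the intersection table.

**O1** Given a partition, select profiles $k$ in increasing order of $|\mathcal O_k|$ until their equations (4) have rank $D$.

**O2** For each selected $k$, compute $C_k$ by adding the entries $F_T$ over $T\in\mathcal O_k$.

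**O3** Solve the equations and return all the values $W_h$.

**Theorem 3.** *For every partition into $q\ge2$ parts, ORBITS returns all the sums (1) exactly, using $O(n^2D\,2^{\kappa_qn})+(nD)^{O(1)}$ operations. For fixed $q$, this is $2^{\kappa_qn}n^{O(1)}$.*

*Proof.* Consider the equations of all profiles with $|\mathcal O_k|\le2^{\kappa_qn}$. A nonzero solution of the homogeneous system would be a nonzero polynomial for which none of these profiles is active. By (2), this contradicts Theorem 2. Hence step O1 stops without selecting a larger orbit, and the solution in step O3 is unique.

Step O2 reads at most $D\,2^{\kappa_qn}$ entries with $O(n^2)$ coefficients each. Steps O1 and O3 use Gaussian elimination on matrices with $D$ columns and $O(n^2D)$ rows. □

For integer weights of $L$ bits, all the numbers involved have $(nDL)^{O(1)}$ bits.

Using ORBITS inside each block of a block cover extends the result to small subsets of a large ground set.

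**Corollary 4.** *Fix $q\ge2$. Let the weights be supported on the subsets of size at most $b$ of a set $N$, where $|N|\ge2b\ge4$, and let $m:=\binom{|N|}b$. There is a data structure of $m\,b^{O(1)}$ numbers that answers counting queries with $q$ parts exactly in $m\,4^{-(1-\kappa_q)b}\,b^{O(1)}$ operations.*

*Proof.* By Erdős and Spencer (1974), there is a family of at most $\big(1+\ln\binom{2b}b\big)\,m/\binom{2b}b$ blocks of size $2b$ such that every $b$-set lies in a block. Following Lehtinen and Koivisto (2026), assign each weighted set to the first block containing it. Build an intersection table for each block from its assigned weights. A query induces a partition of each block. Apply Theorem 3 with $n=2b$ and add the answers. □

### 3.3 SAMPLING

Suppose that $f\ge0$, $W_k>0$, and $k_1=0$, so that the part $V_1$ is forbidden. We generate a set by moving its nonmembers into $V_1$ one at a time.

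**Algorithm DISCARD**

**D1** If $|V_s|=k_s$ for all $s>1$, return $V\setminus V_1$. Otherwise choose an $s>1$ with $|V_s|>k_s$.

**D2** For each $i\in V_s$, use ORBITS to compute the total weight $Z_i$ of profile $k$ in the partition obtained by moving $i$ to $V_1$.

**D3** Draw $i$ with probability proportional to $Z_i$, move it to $V_1$, and go to step D1.

**Theorem 5.** *For fixed $q$, and under the assumptions above, DISCARD returns each $S\in\mathcal O_k$ with probability $f(S)/W_k$, using $2^{\kappa_qn}n^{O(1)}$ operations.*

*Proof.* There are at most $n^2$ calls to ORBITS. The sum $Z_i$ is the weight of the members of $\mathcal O_k$ that omit $i$. Each member omits $|V_s|-k_s$ elements of $V_s$, so $\sum_iZ_i=(|V_s|-k_s)W_k$. By induction on $|V\setminus V_1|$, a set $S\in\mathcal O_k$ of positive weight is returned with probability
$$\sum_{i\in V_s\setminus S}\frac{Z_i}{(|V_s|-k_s)W_k}\cdot\frac{f(S)}{Z_i}=\frac{f(S)}{W_k}.\qquad\square$$

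A query with no forbidden part is handled by adding an empty one, which gives the exponent $\kappa_{q+1}$. To sample from an interval, we first draw the profile using the counts and then run DISCARD with three parts.

Sampling a subset of a query set needs only two parts, and $\kappa_2=0$. Thus a polynomial factor of extra storage per block makes the subset sampling step in Corollary 5 of Lehtinen and Koivisto (2026) polynomial in the block size.

### 3.4 ARBITRARY ELEMENT FACTORS

Let a query assign a pair $v_i=(a_i,b_i)$ to every element, and define
$$Z(v):=\sum_Sf(S)\prod_{i\notin S}a_i\prod_{i\in S}b_i.$$
Intervals use only the pairs $(1,0)$, $(1,1)$, and $(0,1)$. The pairs $(1,x_i)$ give $P(x)$.

If only $q$ distinct pairs occur, then $Z(v)$ is an explicit linear combination of the sums $W_k$ of the corresponding partition. We reduce to this case using repeated Chinese remaindering (Kedlaya and Umans, 2011) and truncated expansions modulo prime powers (Bhargava et al., 2022).

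**Theorem 6.** *Suppose that the weights and the query factors are integers of $n^{O(1)}$ bits. After preprocessing with $2^nn^{O(1)}$ bit operations and bits of storage, $Z(v)$ can be computed exactly and deterministically with*
$$2^{\kappa_\infty n+O(n^{2/3}\log^2n)}$$
*bit operations on a random access machine. If the weights and factors are nonnegative and $Z(v)>0$, a set can be drawn with probability proportional to its term within the same bound in expectation.*

*Proof.* Split the positive and negative parts of $f$ into binary digits, and build an intersection table for each digit. By linearity, we may assume that $f$ takes values in $\{0,1\}$.

The answer has $n^{O(1)}$ bits, so it is determined by its residues modulo polynomially many primes $\pi\le n^{O(1)}$. For each $\pi$, replace the factors by their residues in $\{0,\dots,\pi-1\}$. It remains to compute the resulting integer $Z(v)\le(2\pi)^n$, which has $O(n\log n)$ bits.

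By Chebyshev's bound, the product of the primes $p\le n^{1/3}$ is $2^{\Omega(n^{1/3})}$. Hence, for some $e=O(n^{2/3}\log n)$, the residues of $Z(v)$ modulo the powers $p^e$ determine it.

Fix $p$ and write $v_i=u_i+pu_i'$ with $u_i\in\{0,\dots,p-1\}^2$. Since $Z$ is linear in each pair,
$$Z(v)\equiv\sum_{J\subseteq V,\ |J|<e}p^{|J|}Z(v^J)\pmod{p^e},$$
where $v^J_i=u'_i$ for $i\in J$ and $v^J_i=u_i$ otherwise. Each $v^J$ has at most $p^2+e=O(n^{2/3}\log n)$ distinct pairs. Thus both the number of terms and the parameter $D$ of each term are $2^{O(n^{2/3}\log^2n)}$. Apply Theorem 3 and $\kappa_q<\kappa_\infty$.

To sample, decide the elements in turn. Setting $a_i=0$ forces $i$ into the set and setting $b_i=0$ forces it out, so $O(n)$ evaluations give all the conditional probabilities needed. □

## 4 SMALL ORBITS SUFFICE

This section proves Theorem 2. We make the polynomial symmetric and then expand it around a point where about half the variables equal $\alpha$ and the others equal $\beta$. Orders of vanishing on such clusters of variables have been studied as "patterns of zeros" in quantum Hall theory (Wen and Wang, 2008). The argument below is self-contained.

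### 4.1 TWO REDUCTIONS

First, we may assume that $R$ is symmetric and that all the degree bounds are equal. Indeed, let
$$\tilde R(z):=\prod_\pi R(z_{\pi(1)},\dots,z_{\pi(q)}),$$
where $\pi$ ranges over all permutations. This polynomial is nonzero and symmetric, with degree bound $d:=(q-1)!\,n$ in each variable.

Products of Bernstein basis elements are again Bernstein basis elements. Therefore every active profile $\tilde k$ of $\tilde R$ is a sum of $q!$ permuted active profiles $k^\pi$ of $R$. The function $(j,m)\mapsto mH(j/m)$ is concave and homogeneous, hence superadditive, so
$$\sum_\pi\operatorname{ent}(k^\pi)\le\operatorname{ent}(\tilde k).$$
If $\operatorname{ent}(\tilde k)\le\kappa_qqd=q!\,\kappa_qn$, then some $k^\pi$ satisfies the theorem. From now on, $R$ is symmetric with degree bound $d$, and we seek an active profile with $\operatorname{ent}(k)\le\kappa_qqd$.

Second, we can find active profiles in a Taylor expansion. Call a monomial of a polynomial *minimal* if no other monomial of that polynomial divides it.

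**Lemma 7.** *View $R(\alpha+y_1,\dots,\alpha+y_r,\beta+y_{r+1},\dots,\beta+y_q)$ as a polynomial in $y$ over $\mathbb C(\alpha,\beta)$. If $y^e$ is a minimal monomial, then $k=(e_1,\dots,e_r,d-e_{r+1},\dots,d-e_q)$ is active, and $\operatorname{ent}(k)=d\sum_sH(e_s/d)$.*

*Proof.* Index the basis elements in (3) by $e$ in place of $k$. The element with index $e$ equals $y^e$ times a polynomial with nonzero constant term. Let $E$ be the set of active indices. Every monomial in the expansion is divisible by $y^e$ for some coordinatewise minimal $e\in E$. For each such $e$, the monomial $y^e$ occurs, since no other active basis element can cancel it. Thus the minimal monomials correspond exactly to the minimal members of $E$. The entropy formula follows from $H(u)=H(1-u)$. □

### 4.2 STAIRCASES

Let $G(z_1,\dots,z_r)$ be a nonzero polynomial over a field of characteristic zero. With a new indeterminate $t$, write
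$$G(t+y_1,\dots,t+y_r)=\sum_jG_j(t;y),$$
where $G_j$ is homogeneous of degree $j$ in $y$. The least $\nu$ with $G_\nu\ne0$ is the *order* of $G$, and $G_\nu$ is its *initial form*. Orders add under multiplication.

Let $\partial:=\sum_i\partial/\partial y_i$. The chain rule shows that $\partial G_j$ is the derivative of $G_{j-1}$ with respect to $t$. In particular, $\partial$ annihilates the initial form.

A monomial in $r$ variables is a *$\mu$-staircase* if, for every $j\le r$, its $j$ smallest exponents sum to at most $\mu\binom j2$. The model case has exponents $0,\mu,\dots,(r-1)\mu$.

**Lemma 8.** *Let $G\neq0$ be homogeneous of degree $\nu$ in $y_1,\dots,y_r$ over a field of characteristic zero, and suppose that $\partial G=0$.*

*(a) If $G$ has degree at most $c$ in each variable, then $\nu\le rc/2$.*

*(b) If $\nu\le\mu\binom r2$, then $G$ contains a $\mu$-staircase.*

*Proof.* Part (a) is the classical $\mathfrak{sl}_2$ argument (see Proctor, 1982). Consider the real polynomials of degree at most $c$ in each variable. Make the monomials orthogonal, with $\|y^e\|^2=1/\prod_i\binom c{e_i}$. Checking on monomials shows that
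$$U:=\sum_i\big(cy_i-y_i^2\,\partial/\partial y_i\big)$$
is the adjoint of $\partial$, and that $\partial U-U\partial$ multiplies forms of degree $\nu$ by $rc-2\nu$. If $\partial G=0$, then $\|UG\|^2=(rc-2\nu)\|G\|^2$. Hence $\partial$ is injective on forms of degree $\nu>rc/2$. Its matrix has integer entries, so the same holds over every field of characteristic zero.

For (b), use induction on $r$, the case $r=1$ being trivial. Let $y_r$, say, have the largest degree $c$ in $G$. By (a), $c\ge2\nu/r$. The coefficient of $y_r^c$ is a nonzero form in the other variables and is annihilated by $\partial$. Its degree is
$$\nu-c\le\nu\,\frac{r-2}r\le\mu\binom{r-1}2.$$
By induction it contains a $\mu$-staircase. All exponents of that monomial are at most $c$, so multiplying it by $y_r^c$ gives a $\mu$-staircase in $G$. □

Let $m_j$ be the order of $R$ as a polynomial in $z_1,\dots,z_j$, with the other variables placed in the coefficient field. We have $m_1=0$. For $j\ge2$, put $\mu_j:=m_j/\binom j2$.

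**Lemma 9.** *We have $\mu_2\le\mu_3\le\dots\le\mu_q\le d/(q-1)$.*

*Proof.* The last inequality is Lemma 8(a). For the others, expand $R(t+y_1,\dots,t+y_{j+1},z_{j+2},\dots,z_q)$. By symmetry, every monomial has total degree at least $m_j$ in any $j$ of the variables $y_i$. By Lemma 8(b), some monomial is a $\mu_{j+1}$-staircase. Hence $m_j\le\mu_{j+1}\binom j2$. □

### 4.3 TWO CLUSTERS

For $q=2$, we have $R(\alpha,\beta)\ne0$, so Lemma 7 gives an active profile of entropy zero. The case $q=4$ is treated in Section 4.4. Assume now that $q=3$ or $q\ge5$, and put
$$r:=\lfloor(q-1)/2\rfloor,\qquad r':=q-r,\qquad\mu:=\mu_{r+1}.$$
By Lemma 9, $m_r\le\mu\binom r2$, and therefore $\ell:=m_{r+1}-m_r\ge r\mu$.

**Choosing the monomial.** Expand the first $r$ variables around $\alpha$. By Lemma 8(b), the initial form contains a $\mu$-staircase $y^e$, of degree $m_r$. Its coefficient is a nonzero polynomial $G(z_{r+1},\dots,z_q)$ over $\mathbb C(\alpha)$.

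If we also expand one further variable $z_j$ around $\alpha$, then by symmetry every monomial has total degree at least $m_{r+1}$ in the $r+1$ expanded variables. Thus $(z_j-\alpha)^\ell$ divides $G$ for every $j>r$. These factors have order zero, and dividing them out leaves degree at most $d-\ell$ in each variable. Write the order of $G$ as $\mu'\binom{r'}2$. Lemma 8(a) gives
$$\mu'\le\frac{d-r\mu}{r'-1}.\tag5$$

Now expand $G$ around $\beta$ and choose a $\mu'$-staircase $y^{e'}$ in its initial form. The monomial $y^ey^{e'}$ is minimal in the full expansion: $y^e$ has the least possible degree in the first cluster, and $y^{e'}$ has the least degree within the coefficient of $y^e$. Lemma 7 gives an active profile $k$.

**Bounding its entropy.** Sort each of $e/d$ and $e'/d$ in increasing order, obtaining $u_0,\dots,u_{r-1}$ and $u'_0,\dots,u'_{r'-1}$. The staircase property gives $u_0=u'_0=0$. Put $\theta:=1/(q-1)$. By the symmetry of $H$,
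$$q\kappa_q=\sum_{i=1}^{r-1}H(i\theta)+\sum_{i=1}^{r'-1}H(i\theta).$$
The derivative of $H$ at $i\theta$ is $\omega_i:=\log\frac{q-1-i}{i}$, which decreases with $i$. Bounding $H$ by its tangents gives
$$\frac{\operatorname{ent}(k)}d-q\kappa_q\le\sum_{i=1}^{r-1}\omega_i(u_i-i\theta)+\sum_{i=1}^{r'-1}\omega_i(u'_i-i\theta).\tag6$$

Let $\sigma:=\sum_{i=1}^{r-1}i\omega_i$ and $\sigma':=\sum_{i=1}^{r'-1}i\omega_i$. Summation by parts and the staircase inequalities yield
$$\sum_{i=1}^{r-1}\omega_iu_i\le\frac\mu d\,\sigma,\qquad\sum_{i=1}^{r'-1}\omega_iu'_i\le\frac{\mu'}d\,\sigma'.$$
The boundary term causes no difficulty in either sum. The first sum is empty or has a positive last weight. In the second, the total degree is exactly $\mu'\binom{r'}2$, so the sign of the last weight is irrelevant.

We claim that $0\le\sigma'\le\sigma$.

- If $q=2r+1$, then $r'-1=r$ and $\omega_r=0$, so $\sigma'=\sigma\ge0$.
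- If $q=2r+2$, then $r'-1=r+1$ and $\omega_{r+1}=-\omega_r<0$, so $\sigma'=\sigma-\omega_r$. Since $q\ne4$, we have $r\ge2$, and thus $\sigma\ge\omega_1\ge\omega_r$.

By Lemma 9, $\mu/d=\theta-\delta$ for some $\delta\ge0$. As $1-r\theta=(r'-1)\theta$ and $r\le r'-1$, inequality (5) gives $\mu'/d\le\theta+\delta$. The right-hand side of (6) is therefore at most $-\delta\sigma+\delta\sigma'\le0$, as required.

### 4.4 FOUR PARTS

Let $\nu$ be the least total degree in $y$ of a monomial of $R(\alpha+y_1,\alpha+y_2,\beta+y_3,\beta+y_4)$. We first show that $\nu\le2d/3$.

Choose a point with four distinct complex coordinates at which $R\ne0$. The cross-ratio of the quadruple $(t,-t,1/t,-1/t)$ is $\big((t^2-1)/(t^2+1)\big)^2$. It takes every complex value other than $0$ and $1$ at some $t$ outside the set $X:=\{0,\infty,\pm1,\pm\mathrm i\}$. Hence a Möbius transformation $\gamma$ maps one such quadruple to the chosen point, and
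$$\rho(t):=R\big(\gamma(t),\gamma(-t),\gamma(1/t),\gamma(-1/t)\big)$$
is a nonzero rational function. Perturbing $\gamma$ slightly, we may also assume that $\gamma$ is finite on $X$.

Counted with multiplicity, $\rho$ has at most $4d$ poles on the Riemann sphere. At each of the six points of $X$, its four arguments coincide in two pairs. By the symmetry of $R$, each of these points is a zero of order at least $\nu$. Thus $6\nu\le4d$.

As in Section 4.2, the part of degree $\nu$ of the expansion is annihilated by both $\partial/\partial y_1+\partial/\partial y_2$ and $\partial/\partial y_3+\partial/\partial y_4$. It is therefore a nonzero polynomial in $y_2-y_1$ and $y_4-y_3$, and it contains a monomial $y_2^ay_4^b$ with $a+b=\nu$. This monomial is minimal. Lemma 7 gives an active profile with
$$\operatorname{ent}(k)/d=H(a/d)+H(b/d)\le2H\big(\nu/(2d)\big)\le2H(1/3)=4\kappa_4.$$
This completes the proof of Theorem 2. □

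## 5 LOWER BOUNDS

We consider algorithms whose only access to $f$ is by *probes*. A probe names a set $T$ and receives $F_T$, and so learns the value at $T$ of every Yates transform at once. Probes may be adaptive and randomized, and all other computation is free. We count probes in the worst case.

An algorithm is *symmetric* if, in every run, the sets it probes form a union of orbits of the query partition. ORBITS is symmetric, as are the three interval formulas of Lehtinen and Koivisto (2026).

### 5.1 THE HARD INSTANCES

Let $n=q(q-1)m$, and let every part have size $d=(q-1)m$. Let $\mathcal M$ be the set of perfect matchings of $V$ that have exactly $m$ pairs between every two parts. Write each pair as $(i,j)$, with $i$ in the part of smaller index.

For $M\in\mathcal M$, let $\varphi_M$ be the set function whose generating polynomial is the Specht polynomial
$$\prod_{(i,j)\in M}(x_j-x_i).$$
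Its values lie in $\{-1,0,1\}$. Its profile polynomial is the Vandermonde power $\prod_{s<t}(z_t-z_s)^m$, in which the profile $k^*:=(0,m,\dots,(q-1)m)$ has coefficient $1$.

Say that $T$ *splits* $M$ if it contains exactly one element of every pair. If $T$ does not split $M$, then the entry $F_T$ of $\varphi_M$ vanishes, since one factor becomes $\alpha-\alpha$ or $\beta-\beta$. So adding $\varphi_M$ to the weights increases $W_{k^*}$ by one, and only a probe that splits $M$ can notice the change.

### 5.2 ANY NUMBER OF PARTS

**Theorem 10.** *Fix $q\ge2$, and let $n$ be a multiple of $q(q-1)$. Suppose that a probe algorithm answers counting queries with $q$ parts exactly, with probability at least $2/3$, for all weights in $\{0,1,2\}$.*

*(a) If the algorithm is symmetric, it makes at least $2^{\kappa_qn}/(n+1)^q$ probes.*

*(b) In any case, it makes at least $(2-2/q)^{n/2}/n^{O(1)}$ probes.*

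*Proof.* Compare the constant function $1$ with $1+\varphi_M$.

For (a), let $T$ split $M$. The profile of $T$ lies in the polytope obtained by distributing, for every two parts, $m$ units between their two coordinates. A linear functional with distinct coefficients is maximized by always giving the units to the coordinate with the larger coefficient. Hence the vertices of the polytope are the permutations of $k^*$.

The function $\operatorname{ent}$ is concave and equals $\kappa_qn$ at every vertex. By (2), the orbit of $T$ has at least $2^{\kappa_qn}/(n+1)^q$ members. A symmetric algorithm with fewer probes never probes a set that splits $M$. It then has the same output distribution on the two inputs, whose correct answers differ.

For (b), draw $M$ uniformly from $\mathcal M$, and let $p:=\max_T\Pr[T\text{ splits }M]$. Fix the coins of an algorithm that makes at most $t$ probes. Its runs on the two inputs agree unless one of the sets probed on the constant input splits $M$. This has probability at most $tp$, so $tp\ge1/3$.

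A set splits at most $(n/2)!$ perfect matchings, and $|\mathcal M|=(d!)^q/(m!)^{\binom q2}$. By Stirling's formula,
$$\frac1p\ge\frac{|\mathcal M|}{(n/2)!}\ge\Big(\frac{2d^2}{mn}\Big)^{n/2}n^{-O(1)}=(2-2/q)^{n/2}\,n^{-O(1)}.\qquad\square$$

### 5.3 INTERVALS

For three parts we obtain the exact exponent without assuming symmetry, and even for approximate answers.

**Theorem 11.** *Let $n=6m\ge12$. There is an interval $[A,B]$ for which each of the following tasks requires at least $2^{n/3}/n^4$ probes, even for weights in $\{0,1,2\}$:*

*(a) deciding, with success probability at least $2/3$, whether the interval has positive weight;*

*(b) sampling from the interval within total variation distance $1/2$, given that it has positive weight.*

*Proof.* Take $q=3$, $A=V_3$, and $B=V_2\cup V_3$. Let $f_0$ be $0$ on $[A,B]$ and $1$ elsewhere. The only set in $[A,B]$ on which $\varphi_M$ is nonzero is
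$$S_M:=V_3\cup\{i\in V_2:i\text{ is matched into }V_1\},$$
and $\varphi_M(S_M)=1$. Thus $f_0+\varphi_M$ takes values in $\{0,1,2\}$, and $S_M$ carries all its weight in the interval.

Let $M$ be uniform, and define $t$ and $p$ as in the previous proof. For task (a), comparing with $f_0$ gives $tp\ge1/3$ as before. For task (b), the algorithm must return $S_M$ with probability at least $1/2$. Run on $f_0$ and cut off if it exceeds $t$ probes, it returns $S_M$ with probability at most $1/\binom{2m}m\le1/6$. Again $tp\ge1/3$.

It remains to bound $p$. The permutations preserving the parts act transitively on $\mathcal M$ and on each orbit. Hence the probability that a set of profile $k$ splits a random matching equals the fraction of $\mathcal O_k$ that splits a fixed matching.

Read the indices cyclically. For a splitting set, let $o_s$ count the pairs between $V_s$ and $V_{s+1}$ whose chosen element lies in $V_s$. Then $k_s=m+o_s-o_{s-1}$, so at most $m+1$ vectors $o$ are compatible with $k$. The fraction in question is
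$$\sum_o\ \prod_s\binom m{o_s}\Big/\prod_s\binom{2m}{k_s}.$$
Put $a_s:=o_s/m$ and $h(x):=H((1+x)/2)$. The function $h$ is even and decreases on $[0,1]$. Each term is at most $(2m+1)^3\,2^{-mE}$, where
$$E:=2h(a_1-a_2)+2h(a_2-a_3)+2h(a_1-a_3)-\sum_sH(a_s).$$

We show that $E\ge2$. Since $E$ is symmetric, assume $a_1\ge a_2\ge a_3$, and write $a:=a_2$. Concavity gives $2h(a_1-a_3)\ge H(a_1)+H(1-a_3)=H(a_1)+H(a_3)$. Therefore
$$\begin{aligned}E&\ge2h(1-a)+2h(a)-H(a)\\&=4-(2-a)\log(2-a)-(1+a)\log(1+a).\end{aligned}$$
The last expression is concave in $a$ and equals $2$ at both endpoints of $[0,1]$. It follows that
$$p\le(m+1)(2m+1)^3\,4^{-m}\le n^4\,2^{-n/3}/24,$$
and $t\ge1/(3p)$ completes the proof. □

## 6 CONCLUDING REMARKS

We have determined the best exponent that Yates transforms allow for intervals, namely $1/3$. For symmetric counting algorithms we have determined it for every fixed number of parts, namely $\kappa_q$. The limit $1/(2\ln2)$ is also the mean entropy of measuring a pure qubit in a random basis (Jozsa et al., 1994). That fact suggested our approach, since each invertible Yates transform applies one change of basis to all elements.

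The lower bounds have two limitations. First, for $q\ge4$ the matching bound assumes symmetry. Without it, our results place the number of probes between exponents that tend to $1/2$ and to $0.7213\ldots$ as $q$ grows. Closing this gap is open. Second, the bounds do not cover arbitrary data structures of the same size. In particular, they say nothing about tables that use different matrices for different elements, or about indexes built by nonlinear preprocessing of the weights.

We have not implemented ORBITS. Its polynomial factors grow with $q$, and the analysis assumes exact arithmetic. A practical version would benefit from explicit, numerically stable solutions of (4). Since the coefficients of these equations depend only on the part sizes, such solutions could be shared by all queries with the same sizes.
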